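# The Number of Solutions Determines What Can Be Learned from Exercises

Claude

*Autonomous unpublished manuscript*

**Abstract**

A student who works through graded exercises receives no solutions, yet often learns as much as one who does. Natarajan (1989) and Tadepalli (2008) gave sufficient conditions for a machine to do the same, using assumptions that keep the learner's own solutions from misleading it. We give necessary and sufficient conditions, for every class of control rules, in terms of the number K of solutions that a problem may have. With one solution, efficient learning from exercises is equivalent to PAC learning of the rules, as is learning from solved problems. With no bound, it is equivalent to agnostic learning, although the target solver is flawless. For every K between two and a polynomial, it is equivalent to an intermediate form of weak learning whose parameter varies inversely with log K. Under standard hardness assumptions, exercises are therefore weaker than solutions for decision lists, and for parity rules a second solution already makes the difference.

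**Keywords:** Learning from exercises, speedup learning, PAC learning, agnostic learning, control rule learning.

# 1 Introduction

Setting an exercise is less work than explaining its solution. The theory of *learning from exercises* asks whether the learner loses anything by this economy (Natarajan, 1989; Tadepalli, 2008). The teacher supplies unsolved subproblems of natural problems. The learner solves the easy ones, generalizes, and uses the result on harder ones. When successive stages are close together, one expects it to fill the gaps by search and so produce its own worked examples.

The obstacle is that a problem may have several solutions. Suppose that the teacher would attack an integral by substitution, but the resulting subproblem is one that the learner cannot yet handle. If integration by parts happens to work, the learner records an example that contradicts the teacher's rule. Errors at one stage thus become mislabeled data at the next, where they cause further errors.

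Tadepalli (2008) identifies multiple solutions as a main difficulty of the model. His general theorem postulates a routine that solves and generalizes each stage. To obtain that routine he assumes unique solvability for control rules, and for decision lists he assumes that every successful policy lies in the hypothesis space. This leaves open whether exercises can replace solutions in general, and what is needed when they cannot.

We answer both questions. Here is what must be efficiently possible for the class of rules in each setting.

| Training data | Necessary and sufficient |
|---|---|
| Solved problems | PAC learning |
| Exercises, one solution | PAC learning |
| Exercises, at most $K$ solutions, $2\le K\le n^{O(1)}$ | $t$-separation with $t=O(\log(n/\gamma)/\log K)$ |
| Exercises, any number of solutions | Agnostic learning |

The task of *$t$-separation* is to tell two distributions on $n$ features slightly apart, given that some rule has sensitivity $a$ and specificity $b$ with $a^t+b^t\ge1+\gamma$. It amounts to agnostic learning at $t=1$ and to PAC learning at $t=\infty$.

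The work has three parts. The first is an algorithm that uses search of size $K^{O(t)}$ to keep errors from compounding over any number of stages. The second is a matching converse, which turns any learner from exercises into a $t$-separator. The third applies the characterization to particular representations.

Section 2 fixes notation, and Section 3 states the model and the main theorem. Section 4 gives the algorithm. Sections 5 and 6 prove the converses, and Section 7 gives the applications. Sections 8 and 9 discuss related work and open problems.

# 2 Preliminaries

We use the problem reduction setting. A *domain* consists of a set of problems, a goal test, and a set $O=\{o_0,\dots,o_{k-1}\}$ of operators. The number $k\ge2$ is fixed, and hidden constants may depend on it. Logarithms are to base 2.

A problem $s$ is a string of length at most $L$. It has a feature vector $\phi(s)\in\{0,1\}^n$, where $n\ge2$, and a *difficulty*, or *level*, in $\{1,\dots,L\}$. Goals have difficulty 1. An operator is either inapplicable to $s$ or reduces it to a nonempty list of subproblems of smaller total difficulty.

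A *solution* of $s$ is a tree of operator applications with root $s$ and goals at all its leaves. It has at most $L$ nodes. The learner calls the operators, the goal test, the features and the difficulty as black-box procedures. Section 6 also treats learners that read the code of these procedures.

Let $\mathcal C$ be a concept class over $\{0,1\}^n$ that contains the empty set and is closed under complement. A *rule* is a map from $\{0,1\}^n$ to $O$ such that the preimage of each operator, its *select-set*, belongs to $\mathcal C$. A *target solver* $f$ has a rule $f_l$ for each level $l$, and applies $f_l(\phi(s))$ to a problem $s$ of that level. If $f$ solves $s$, then $E(s)$ denotes the set of nodes of the resulting tree.

As usual, $\mathcal C$ is *agnostically learnable* if, from any distribution of labeled examples, one can find in polynomial time a hypothesis whose error is within $\epsilon$ of the best in $\mathcal C$. It is *PAC learnable* if this is possible whenever the best error is zero. Hypotheses need not belong to $\mathcal C$.

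# 3 The Model and the Main Theorem

Let $P$ be a distribution of *natural problems*, all of which $f$ solves. Following Tadepalli (2008), the oracle EXERCISE draws $s$ from $P$ and returns the problem at a uniformly random node of $E(s)$. Successive stages are one operator apart, so his density condition always holds.

**Definition 1** *Let $K=K(n)$ be an efficiently computable integer, or $\infty$. The class $\mathcal C$ is* learnable from exercises with $K$ solutions *if some algorithm does the following for every domain, $f$ and $P$ in which each natural problem has at most $K$ solutions. Given $n,L,\epsilon,\delta$ and EXERCISE, it outputs with probability at least $1-\delta$ a program that solves a problem drawn from $P$ with probability at least $1-\epsilon$. The algorithm and the program run in time polynomial in $n,L,1/\epsilon,1/\delta$.*

Learnability *from solved problems* is defined in the same way, with no bound on the number of solutions and with an oracle that returns a natural problem together with its solution under $f$.

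**Definition 2** *A pair $(D_0,D_1)$ of distributions on $\{0,1\}^n$ is $(t,\gamma)$-*split* if for some $c\in\mathcal C$ the numbers*
$$a=\Pr_{D_1}[c(x)=1],\qquad b=\Pr_{D_0}[c(x)=0]$$
*satisfy $a^t+b^t\ge1+\gamma$. For $t=\infty$ we require $a=b=1$.*

*Let $t=t(n,\gamma)\ge1$. The class $\mathcal C$ is $t$-*separable* if some algorithm, given $\gamma\le1/2$, $\delta$ and samples from any $(t,\gamma)$-split pair, outputs with probability at least $1-\delta$ a circuit $h$ with*
$$\Pr_{D_1}[h=1]-\Pr_{D_0}[h=1]\ge\sigma .$$
*Here $1/\sigma$ is polynomial in $n$ and $1/\gamma$, and the running time is polynomial in $n,1/\gamma,1/\delta$.*

Increasing $t$ strengthens the promise, and so makes separation easier.

**Theorem 1** *For every class $\mathcal C$:*

*(a) $\mathcal C$ is learnable from exercises with one solution if and only if it is PAC learnable, and if and only if it is learnable from solved problems.*

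*(b) Let $2\le K(n)\le n^{O(1)}$. Then $\mathcal C$ is learnable from exercises with $K$ solutions if and only if, for some constant $B>0$, it is $t$-separable with*
$$t=\left\lceil \frac{B\log(n/\gamma)}{\log K}\right\rceil .$$

*(c) $\mathcal C$ is learnable from exercises with $K=\infty$ if and only if it is agnostically learnable.*

The theorem follows from Proposition 1 and Theorems 2–4 below. We begin with a boosting lemma, whose method is due to Mansour and McAllester (2002) and the multicalibration literature (Hébert-Johnson et al., 2018; Gopalan et al., 2022).

Consider examples $(x,A)$ with labels $A$ in a fixed finite set, and a partition of $\{0,1\}^n$ into cells. A label is *frequent* in a cell if its conditional probability there is at least $\gamma$. A cell is *open* if, for two of its frequent labels, the conditional distributions of $x$ are $(t,\gamma)$-split.

In the next two lemmas, "one can find" means in time polynomial in $n,1/\gamma,1/\delta$, with probability at least $1-\delta$.

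**Lemma 1** *If $\mathcal C$ is $t$-separable, one can find an efficiently computable partition into polynomially many cells whose open cells have total probability at most $2\gamma$.*

**Proof:** Maintain a predictor $q(x)$ of the indicator vector of $A$, with coordinates on a grid of mesh $\mu$ in $[0,1]$. The cells are its level sets, of which there are at most $m=\mu^{-O(1)}$. Let $\Phi=O(1)$ be its mean squared error.

In one round, run the separator on each cell and each ordered pair of labels for which enough examples appear. Divide each cell according to the returned circuits. On each piece, reset $q$ to the rounded empirical label frequencies. With polynomially many examples, the separator succeeds in every open cell of probability at least $\gamma/m$, and estimation and rounding add only $O(\mu)$ to $\Phi$.

With exact frequencies, the error in no cell would increase. In an open cell where the separator returns a successful $h$, one of the two labels satisfies $|\mathbb E[h\mid A]-\mathbb E[h]|\ge\sigma/2$. Hence $|\mathrm{Cov}(h,\mathbf 1_A)|\ge\gamma\sigma/2$, and the conditional error falls by at least $\mathrm{Cov}^2/\mathrm{Var}(h)\ge\gamma^2\sigma^2$.

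So if open cells have probability above $2\gamma$, the round lowers $\Phi$ by at least $\gamma^3\sigma^2-O(\mu)$. Take $\mu$ to be a small multiple of $\gamma^3\sigma^2$, and estimate each decrease to within $\gamma^3\sigma^2/8$. When an estimate is below $\gamma^3\sigma^2/2$, return the partition from the start of that round. This happens within $O(\gamma^{-3}\sigma^{-2})$ rounds, and each round adds one layer to a branching program for $q$. □

The two ends of the scale are forms of known boosting theorems (Schapire, 1990; Kalai, Mansour, & Verbin, 2008).

**Proposition 1** *$\mathcal C$ is $\infty$-separable if and only if it is PAC learnable, and $1$-separable if and only if it is agnostically learnable.*

**Proof:** A learner run on the equal mixture of $D_0$ and $D_1$, labeled by source, is a separator. Conversely, apply Lemma 1 and predict the empirical majority label in each cell. In a cell with an infrequent label, the majority has error at most $\gamma$. For $t=\infty$ and noiseless data, every other cell is open. For $t=1$, consider a cell that is not open and has frequent labels of probabilities $q$ and $1-q$. Each concept has accuracy $qa+(1-q)b\le\max(q,1-q)(1+\gamma)$ there. In both cases the excess error is $O(\gamma)$. □

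# 4 Learning Weighted Control Rules

Our learner gives each operator a weight in $[0,1]$ and searches among the solutions of large weight. We first show how to learn the weights for one stage, and then combine the stages.

## 4.1 Learning one stage

An example is now a pair $(x,A)$ with $A\subseteq O$, thought of as the set of operators that seem to work. For $r\in[0,1]^O$ put $r(A)=\min(1,\sum_{o\in A}r_o)$. Given weights $r$ that depend on $x$, and a rule $f_l$, define
$$\mathrm{loss}=(1-r(A))\,\mathbf 1[f_l(x)\in A],\qquad \mathrm{gain}=r(A)\,\mathbf 1[f_l(x)\notin A].$$
The learner loses when the target's choice works and its own weights fall short. It gains when the target's choice seems to fail and another choice works.

**Lemma 2** *Let $(x,A)$ have any distribution, and let $f_l$ be any unknown rule.*

*(i) If $\mathcal C$ is $t$-separable for an integer $t\ge2$, one can find efficiently computable weights with $\sum_o r_o^{4t}\le1$ at every $x$ and $\mathbb E[2\,\mathrm{loss}-\mathrm{gain}]\le O(\gamma)$.*

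*(ii) Suppose that $\mathcal C$ is $1$-separable, or that it is $\infty$-separable and $A\subseteq\{f_l(x)\}$ always. Then one can find efficiently computable weights that equal 1 on one operator and 0 on the others at every $x$, with $\mathbb E[\mathrm{loss}-\mathrm{gain}]\le O(\gamma)$.*

**Proof:** We may take $\gamma$ small. Apply Lemma 1. Outside cells of total probability $O(\gamma)$, each cell is not open and we can estimate its label probabilities $q_A$ to within $\gamma$. Fix such a cell, on which $r$ will be constant. Keep the labels whose estimate is at least $2\gamma$. These are frequent, and the others contribute $O(\gamma)$.

Let $\nu_A(o)$ be the probability that $f_l(x)=o$, given the cell and the label $A$. Call a family $\nu$ of distributions on $O$, one for each kept label, a *table*. It is *$\xi$-admissible* if
$$\big\|\big(\nu_A(o),\,1-\nu_{A'}(o)\big)\big\|_t\le1+\xi\quad\text{for all }o,A,A'. \tag{1}$$
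The select-sets of $f_l$ lie in $\mathcal C$ and the cell is not open, so the true table is $\gamma$-admissible.

For (i), up to $O(\gamma)$ the quantity to be bounded is
$$F(r,\nu)=\sum_A q_A\big[\,2\nu_A(A)-(1+\nu_A(A))\,r(A)\,\big],$$
where $\nu_A(A)=\sum_{o\in A}\nu_A(o)$.

First let $\nu$ be a known $0$-admissible table. Put $\alpha_o=\max_A\nu_A(o)$ and $r_o=\sqrt{\alpha_o}$. With $u=\nu_A(A)$ we have $r(A)\ge\sqrt u$, so each bracket is at most $-\sqrt u\,(1-\sqrt u)^2\le0$.

These weights meet the constraint. Let the largest $\alpha_o$ be $\alpha=\nu_{A^*}(o^*)$. By (1), $\alpha_o^t\le1-(1-\nu_{A^*}(o))^t\le t\,\nu_{A^*}(o)$. Therefore
$$\sum_{o\ne o^*}\alpha_o^{2t}\le t\alpha^t(1-\alpha)\le1-\alpha^t\le1-\alpha^{2t}.$$

The function $F$ is convex in $r$ and affine in $\nu$. The permitted weights and the $0$-admissible tables form compact convex sets. By the minimax theorem, a single permitted $r$ has $F(r,\nu)\le0$ for every $0$-admissible $\nu$.

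It remains to compute such an $r$ approximately. For the uniform table, the left side of (1) is at most $\|(1/k,1-1/k)\|_2<1$. Mixing with it shows that any $O(\gamma)$-admissible table is within $O(\gamma)$ of a $0$-admissible one. Also, $F$ has boundedly many arguments and a bounded Lipschitz constant. So we use the estimated $q_A$ and grids of mesh $\gamma$, and choose the permitted $r$ that minimizes the maximum of $F$ over $O(\gamma)$-admissible grid tables. It has $F\le O(\gamma)$ on the true table.

For (ii), choose the operator $h$ that lies in $A$ most often in the sample from the cell. Then $\mathrm{loss}-\mathrm{gain}=\mathbf 1[f_l(x)\in A]-\mathbf 1[h\in A]$. If $t=1$, then (1) puts all $\nu_A$ within $O(\gamma)$ of one distribution $\bar\nu$, so
$$\Pr[f_l(x)\in A]\le\sum_o\bar\nu(o)\Pr[o\in A]+O(\gamma)\le\Pr[h\in A]+O(\gamma).$$
If $t=\infty$, two different frequent singleton labels would make the cell open. So at most one nonempty label is frequent, and the same bound follows. □

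## 4.2 Combining the stages

Given weights $r^{(l)}$ for the levels, we define a *value* $V(s)\in[0,1]$. At level 1 it is 1 on goals and 0 elsewhere.

For $s$ of level $l>1$, let $Q_o(s)$ be the product of the values of the subproblems produced by $o$, or 0 if $o$ is inapplicable. With $\theta$ uniform in $[0,1)$ and $r=r^{(l)}(\phi(s))$, put
$$A(s,\theta)=\{o:Q_o(s)>\theta\},\qquad U(s)=\mathbb E_\theta\, r(A(s,\theta)).$$
Finally, $V(s)=U(s)$ if $U(s)\ge1/(K+1)$, and $V(s)=0$ otherwise. Discarding small values will make $V$ computable.

The *weight* of a complete or partial solution is the product of the weights of its operator applications. The routine Search$(s)$ enumerates partial solutions by expanding the leftmost non-goal leaf, and abandons those of weight below $K^{-3}$. When all weights are 0 or 1, as in Lemma 2(ii), it simply follows the operators of weight 1.

```
01 procedure Weighted-Exercise-Learner
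02   for l := 2 to L do
03     learn r^(l) by Lemma 2, generating each example as follows:
04       s := EXERCISE(); draw θ uniformly from [0,1);
05       if s has level l, the example is (φ(s), A(s,θ));
06       otherwise it is (φ(s), ∅);
07   output Search with the weights r^(2), ..., r^(L)
08 end Weighted-Exercise-Learner
```
Figure 1: Learning from exercises that have several solutions

**Theorem 2** *The algorithm of Figure 1 learns $\mathcal C$ from exercises with $K$ solutions in each of these cases: $K=1$ and $\mathcal C$ is $\infty$-separable; $K$ and $t$ are as in Theorem 1(b) and $\mathcal C$ is $t$-separable; $K=\infty$ and $\mathcal C$ is $1$-separable.*

**Proof:** Call Lemma 2 with confidence parameter $\delta/L$ and with $\gamma$ a small multiple of $\epsilon/L^2$. We first treat the middle case, increasing $t$ to 2 if necessary. Every exercise has at most $K$ solutions, since its solutions extend to distinct solutions of a natural problem.

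**Claim 1:** *Search runs in polynomial time. If $s$ has at most $K$ solutions, then the $Q_o(s)$ and $V(s)$ are computable in polynomial time, and Search solves $s$ whenever $V(s)>0$.*

Since $\sum_o r_o^{4t}\le1$, the weights $w$ of the partial solutions with any given number of applications satisfy $\sum w^{4t}\le1$. Search therefore retains at most $LK^{12t}$ partial solutions. This is polynomial, because $K^t\le K^2(n/\gamma)^B$.

We have $U(s)\le\sum_o r_oQ_o(s)$, so by induction $V(s)$ is at most the total weight of the solutions of $s$. If $V(s)>0$, one of them has weight at least $1/(K(K+1))\ge K^{-3}$, and Search succeeds.

To compute $Q_o(s)$, run Search on each subproblem produced by $o$. If it fails on one, then $Q_o(s)=0$. Indeed, either some subproblem is unsolvable, or all have at most $K$ solutions and the failed one has value 0. If Search succeeds on all of them, evaluate them recursively. Every recursive call is at a node of a solution of $s$, so there are at most $KL$ calls. The weights lie on a common grid, so the values have polynomially many digits. This proves the claim.

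Fix a natural problem $s$. For an internal node $v$ of $E(s)$, let $\mathrm{loss}(v)$ and $\mathrm{gain}(v)$ be the quantities of Section 4.1 for $(\phi(v),A(v,\theta))$, averaged over $\theta$. At leaves they are 0.

**Claim 2:** $\;1-V(s)\le\sum_{v\in E(s)}\big(2\,\mathrm{loss}(v)-\mathrm{gain}(v)\big)$.

Write $Q_f(v)$ for $Q_o(v)$ at the target's operator, and put $\mathrm{cut}(v)=U(v)-V(v)$, with $\mathrm{cut}=0$ at leaves. By definition,
$$U(v)=Q_f(v)-\mathrm{loss}(v)+\mathrm{gain}(v).$$
Moreover, $1-Q_f(v)$ is at most the sum of $1-V$ over the children of $v$. Summing over the tree gives
$$1-V(s)\le\sum_{v\in E(s)}\big(\mathrm{loss}(v)-\mathrm{gain}(v)+\mathrm{cut}(v)\big). \tag{2}$$
We must show that the total cut is at most the total loss.

Call $v$ a *cut node* if $\mathrm{cut}(v)>0$, that is, if $0<U(v)<1/(K+1)$. Let $M$ be the number of *lowest* cut nodes, those with no cut node below them. We may assume $M\ge1$. Their subtrees are disjoint. For each such $v$, the argument for (2) shows that the loss in its subtree is at least $1-U(v)>K/(K+1)$. So the total loss exceeds $MK/(K+1)$.

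Call a node *ambiguous* if it has a solution that begins with an operator other than the target's. Each ambiguous node yields a different additional solution of $s$, so there are at most $K-1$ of them.

Let $v$ be a cut node that is not lowest. Take a cut node $u$ below it with no cut node in between. Going up from $u$, let $v'$ be the first node strictly above $u$ with $U(v')>0$; it may be $v$ itself. Its child on this path has value 0, so $Q_f(v')=0$. Since $U(v')>0$, another operator has positive $Q$, and $v'$ is ambiguous. The node $v$ is the first cut node at or above $v'$, so different $v$ give different $v'$.

There are thus at most $M+K-1\le MK$ cut nodes, each contributing less than $1/(K+1)$. This proves the claim.

Now $1-V\ge0$ and $|E(s)|\le L$. By Claim 2 and the definition of EXERCISE,
$$\Pr_P[V(s)=0]\le L\sum_s P(s)\frac{1-V(s)}{|E(s)|}\le L\;\mathbb E_{v\sim\text{EXERCISE}}\big[2\,\mathrm{loss}(v)-\mathrm{gain}(v)\big].$$
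Examples labeled $\emptyset$ have no loss or gain, so Lemma 2(i) bounds the contribution of each level to the last expectation by $O(\gamma)$. The right side is at most $O(L^2\gamma)\le\epsilon$, and Claim 1 finishes this case.

For $K=1$ and $K=\infty$, use Lemma 2(ii). When $K=1$ no node is ambiguous, so its condition $A\subseteq\{f_l(x)\}$ holds. Here $V(s)$ is 1 or 0 according to whether following the chosen operators solves $s$, which is easy to compute. There are no cuts, and (2) takes the place of Claim 2. □

# 5 Necessity with Few Solutions

To extract a separator from a learner, we build a procedure that behaves differently according to whether its two sources of examples differ. A standard hybrid argument then applies, as in the reductions of learning to refutation by Vadhan (2017) and Kothari and Livni (2018).

**Lemma 3** *Suppose that we can list polynomially many polynomial-time procedures, each drawing examples from two sources. Suppose that one of them accepts with probability at least $1/2$ on $(D_0,D_1)$ and at most $1/4$ on $(D_0,D_0)$. Then we can efficiently find a circuit that separates $D_1$ from $D_0$ with inverse polynomial advantage.*

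**Proof:** Let a procedure use $N$ draws from its second source. Choose a position at random, fill the earlier positions from $D_1$ and the later ones from $D_0$, and fix all its other draws and coins at random. What remains is a circuit whose input is the chosen position. For the good procedure its expected advantage is at least $1/(4N)$, so its advantage is at least $1/(8N)$ with probability at least $1/(8N)$. Repeat this for all procedures, and select the best circuit on fresh samples. □

**Theorem 3** *Suppose that $\mathcal C$ is learnable from exercises with $K\le n^{O(1)}$ solutions. If $K=1$, it is $\infty$-separable. If $K\ge2$, it is $t$-separable with $t$ as in Theorem 1(b), for some $B$.*

**Proof:** We build problems from combination locks whose combinations are encoded by examples. The target opens only some of the locks. We arrange that it always succeeds within $K$ attempts, and that the exercises nevertheless show an unbiased sample of locks.

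Let $R=\max(n,K,\lceil2/\gamma\rceil,R_0)$ for a large constant $R_0$. Then $\log R=O(\log(n/\gamma))$, and $o(1)$ will refer to growing $R$. Run the learner with $L=R^5$ and $\epsilon=\delta=R^{-4}$. Let $T=R^{O(1)}$ bound the time needed to run it, to run its output on one problem, and to check the answer by applying its operators. Note that $T$ does not depend on $B$.

Let $c,a,b$ witness that $(D_0,D_1)$ is split. Exchanging the sources and complementing $c$ if necessary, assume $a\le b$.

**Locks.** Suppose $K\ge2$. Put $q=\min(a^t,1/2)$ and $m=\lceil1/q\rceil$. Then $q\ge\gamma$, $b^t\ge1-q$ and $2\le m\le R$. Hence
$$(ab^{m-1})^t\ge q(1-q)^{1/q}\ge\frac1{4m}\ge m^{-3}.$$
Let $p$ be least with $m^p\ge10T$. Let $Y$ consist of the $m^p$ binary words made of $p$ pieces of length $m$, each piece containing exactly one 1. Their length is $\lambda=pm\le R^2$.

A *lock* is a uniform word $y\in Y$ together with independent examples $x_i\sim D_{y_i}$ for $i\le\lambda$. It is *clean* if $c(x_i)=y_i$ for all $i$, and *dirty* otherwise. It is clean with probability
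$$\pi=(ab^{m-1})^p\ge|Y|^{-3/t}\ge(10TR)^{-3/t}\ge K^{-1/2},$$
where the last step holds for a large enough constant $B$.

So there is $\rho\in[0,1)$ with
$$1+\rho+\dots+\rho^{K-1}=1/\pi. \tag{3}$$
Since $K\rho^{K-1}\le\sqrt K$, we have $\rho^K\le2^{-1/2}$. If $K=1$, then $a=b=1$, and we use the same locks with $m=2$, $\pi=1$ and $\rho=0$. Throughout, $0^0=1$.

**The domain.** Only $o_0$ and $o_1$ are applicable, and each produces one subproblem.

A *block* is a complete binary tree of depth $R+\lambda$. Its first $R$ steps form a *tunnel*, in which all features are zero. Each of the $2^R$ exits of the tunnel has an independent lock, and all nodes $i-1$ steps below that exit have feature vector $x_i$.

A *blank tree* has $J=2KR$ layers of independent blocks, with each leaf in one layer serving as the root of a block in the next. It contains no goals. The difficulty of a node is one more than its height in the blank tree. To *arm* a lock is to replace the subtree reached by following its word $y$ with a goal. Problems of difficulty 1 have zero features.

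Choose independent uniform passwords $z_1,\dots,z_J\in\{0,1\}^R$. In layer $i$ the target follows $z_i$ through the tunnel, using constant rules, and then applies $o_{c(x)}$ at each node of the lock.

A natural problem of *type* $j\le J$ is made from a blank tree that starts at layer $\max(1,j-K+1)$. Along the target's path, the locks in layers before $j$ are conditioned to be dirty, and the lock in layer $j$ is conditioned to be clean. Exactly these locks are armed. The problem has at most $K$ solutions, and the target reaches a goal in layer $j$.

Let $e_j$ be the number of nodes on that path, and give type $j$ probability proportional to $\rho^{j-1}e_j$. Since $e_j\le Ke_1$, type 1 has probability at least $1/(KJ)\ge1/(2R^3)$.

The domain consists of $2^R$ independently generated natural problems, with their nodes named by distinct random strings of length $L$. Other strings are non-goals with no applicable operators. Let $P$ be uniform on the roots.

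In the *real experiment*, we train the learner and test its output on a random root, conditioned on that root having type 1. It fails with probability at most $2R^3(\epsilon+\delta)=o(1)$. Except with probability $o(1)$, no tree is drawn twice and the run guesses no name that it has not been shown. We may therefore regard the exercises and the test problem as independent subtrees, given the passwords, which can only be explored downward.

**What the exercises show.** Each pair of a type $j$ and a position on its path has exercise probability proportional to $\rho^{j-1}$. Exercises in layers beyond $J-K$ have total probability at most $JL\rho^{J-K}\le2^{-\Omega(R)}$, and we ignore them.

A non-goal position in layer $i\le J-K$ occurs in the types $i,\dots,i+K-1$. The target's lock in layer $i$ is clean exactly for type $i$. By (3), this has conditional probability $\pi$. *Given the position, that lock therefore has exactly the distribution of an unconditioned lock.*

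**The simulation.** We imitate the experiment using the two sources, without knowing $c$. Trees and names are generated as they are explored. To produce an exercise, draw its position from the true distribution of positions, which is determined by $\rho$.

- At a goal position, return a goal.
- At a position in a tunnel, return the corresponding subtree of a fresh blank tree.
- At a position $i<\lambda$ steps below an exit, do the same, and let $y$ be the word of the current lock. If its first $i$ bits contain $i_1$ ones, then with probability $a^{i_1}b^{i-i_1}$ put a goal at the node reached by the remaining bits of $y$.

The test problem is a fresh blank tree. The simulation *accepts* if the run, in some lock that it entered from a tunnel, reaches the node designated by that lock's word.

Suppose that the sources are $(D_0,D_1)$. The probability in the third case is the probability that the target has followed $y$ so far. Given $y$, this event is independent of the remaining examples. We can therefore turn the real subtrees into simulated ones by two changes:

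1. Replace everything behind a complete password by blank subtrees.
2. Disarm the lock at the end of a partly traversed tunnel, restoring a blank subtree.

The result is independent of the passwords. Under this coupling, the two runs agree until the simulation accepts or the run traverses a whole tunnel along its password. In the simulation, the latter has probability at most $T2^{-R}$. But the real test problem cannot be solved without such a traversal. So the simulation accepts with probability $1-o(1)$.

Suppose instead that both sources are $D_0$, and stop the run after $T$ steps. The word of a lock entered from a tunnel now has no effect on anything that the run sees. The run reaches at most $T$ nodes, so it accepts with probability at most $T/|Y|\le1/10$.

Finally, the simulation needs $m$, the order of the sources, and $a,b,\rho$. The probabilities it uses are Lipschitz in $a,b,\rho$ with constant $R^{O(1)}$. A grid of mesh $R^{-O(1)}$ thus contains values that change the distribution of the run by $o(1)$. List all the choices and apply Lemma 3. □

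# 6 Necessity with Arbitrarily Many Solutions

Without a bound on the number of solutions, an examination with a pass mark can replace the locks. This domain can also be disclosed in full.

**Theorem 4** *If $\mathcal C$ is learnable from exercises with $K=\infty$, it is $1$-separable. If one-way functions secure against polynomial-size circuits exist, this holds even for learners given the code of the domain. Moreover, $\mathcal C$ is learnable from solved problems if and only if it is $\infty$-separable.*

**Proof:** Let $c$ have $a+b\ge1+\gamma$, and let $R=\max(n,\lceil1/\gamma\rceil,R_0)$. Let $g$ be a function on $R$-bit strings. It is a uniformly random function into $\{0,1\}^R$ in the black-box case, and a one-way function otherwise. Choose $\theta$ with $1-b+\gamma/4\le\theta\le a-\gamma/4$.

A problem consists of a string $u$, the threshold $\theta$, $R$ counters, and a list of questions divided into $R$ groups. Its feature vector is the first question, and its difficulty is one more than the number of questions. For $i\in\{0,1\}$, the operator $o_i$ deletes the first question and adds $i$ to the counter of its group.

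When no questions remain, form the string $w$ whose $j$th bit says whether counter $j$ exceeds $\theta R^3$. The problem is a goal if $g(w)=u$.

To generate a natural problem, draw $z\in\{0,1\}^R$, put $u=g(z)$, set the counters to zero, and fill group $j$ with $R^3$ draws from $D_{z_j}$. The target applies $o_{c(x)}$ at every level. By Hoeffding's inequality it obtains $w=z$ except with probability $Re^{-R/8}$. Let $P$ be conditioned on this event.

Up to that exponentially small error, we can simulate an exercise without $c$. Draw $z$ and a uniform number of deleted questions. Each counter is binomial with parameter $a$ or $1-b$, independently of the remaining questions, which we draw from the sources.

Train the learner on such exercises with $\epsilon=\delta=1/10$, and accept if its output solves a fresh problem. On $(D_0,D_1)$ we accept with probability at least $4/5-o(1)$.

On $(D_0,D_0)$ the questions of the test problem are independent of its $z$, and any solution reveals a preimage of $g(z)$. For random $g$, polynomially many queries find one with probability $o(1)$. For one-way $g$ the same bound holds, since fixing the draws from $D_0$ makes the procedure a polynomial-size circuit. Try all $a,b,\theta$ on a fine grid and apply Lemma 3.

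When $a=b=1$, the target answers $z_j$ throughout group $j$, so the simulation can also supply solved problems. Thus learning from solved problems implies $\infty$-separability.

Conversely, solved problems let us label each exercise with the target's operator. Lemma 2(ii) then gives, for each level, a choice of operator that differs from the target's on exercises of probability $O(\gamma)$. Following these choices reproduces the target's solution except with probability $O(L^2\gamma)$. □

This completes the proof of Theorem 1.

If the one-way function is injective, the hardness persists for targets that solve *every* solvable problem. Put $u_0=g(z_0)$, for a random $z_0$, in the description of the domain. Let a failed examination continue with $R$ further steps that spell a string $w$, ending in a goal if $g(w)=u_0$, and raise the difficulties accordingly. The target spells $z_0$ with constant rules. The exercises never reach this part of the domain, and a solution of the test problem now inverts $g(z)$ or $g(z_0)$. The rest of the proof is unchanged.

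# 7 Applications

## 7.1 Conjunctive rules and decision lists

**Corollary 1** *Let $\mathcal C$ consist of the conjunctions and their complements, or of the decision lists with tests of a fixed length. Then $\mathcal C$ is learnable from solved problems. If it is learnable from exercises with $\lceil n^\beta\rceil$ solutions for some $\beta>0$, then DNF formulas are PAC learnable. Given one-way functions, the same follows from a learner for $K=\infty$ that reads the code of the domain.*

**Proof:** Both classes are PAC learnable (Valiant, 1984; Rivest, 1987), and both contain the conjunctions. Either hypothesis gives a separator for $\gamma=1/n$ and some constant $t$.

Given a DNF formula with $s$ terms, add dummy variables until $n\ge s^t$. Let $D_1$ and $D_0$ be any distributions of its positive and negative examples. Some term has $b=1$ and $a\ge1/s$, so $a^t+b^t\ge1+1/n$. Hence DNF formulas are $\infty$-separable in time polynomial in $n$ and $s$, and the proof of Proposition 1 learns them. □

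The use of a single term is borrowed from work on agnostic and reliable learning (Kearns, Schapire, & Sellie, 1994; Kalai, Kanade, & Mansour, 2012). DNF formulas are not PAC learnable if local pseudorandom generators of every polynomial stretch exist (Daniely & Vardi, 2021). Under that assumption, the restrictions on alternative solutions in Theorems 3 and 5 of Tadepalli (2008) cannot simply be dropped.

## 7.2 Parity rules

A parity rule is an affine function over GF(2). *Learning parity with noise* is the task of recovering a linear function from uniform examples whose labels are flipped independently at a given rate.

**Corollary 2** *(i) Parities are learnable from exercises with one solution. They are not learnable with two, unless parity with noise rate $1/\log^2n$ is learnable in polynomial time.*

*(ii) Parities of the first $d=\min(n,\lfloor\log^2n\rfloor)$ features are learnable with any constant number of solutions. They are not learnable with $n$ solutions, unless parity on $d$ bits with some positive constant noise rate is learnable in time $2^{O(\sqrt d)}$.*

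**Proof:** Gaussian elimination PAC learns parities.

For the negative statements, let $D_y$ be the distribution of $x$ given the noisy label $y$ of a nonzero parity. At noise rate $\eta$ we have $a=b=1-\eta$, so the pair is $(t,1/2)$-split when $\eta\le1/(4t)$. Theorem 1 gives $t=O(\log n)$ for $K=2$, and $t=O(1)$ for $K=n$. A separating circuit has inverse polynomial correlation with the parity. The algorithm of Goldreich and Levin (1989) lists all parities with such correlation in polynomial time, and fresh examples identify the right one.

For the positive part of (ii), let $t\ge\log(n/\gamma)\ge2$, and take a split pair with $a\le b$. Then
$$a\ge\gamma,\qquad b^t\ge\max(\tfrac12,1-a)\ge4^{-a},\qquad a\ge1-b^2\ge\tfrac32(1-b).$$
Draw $N=\lceil12(d+1)/a\rceil$ points from $D_0$. With probability $b^N\ge2^{-O(d/t)}\ge n^{-O(1)}$, all have $c=0$. Condition on this. Their affine span $H$ in the first $d$ coordinates then lies in $\{c=0\}$.

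Among $N+1$ points, at most $d+1$ lie outside the affine span of the others. By symmetry and Markov's inequality, with probability at least $1/2$ the span misses at most $a/6$ of the mass of $D_0$ on $\{c=0\}$. The test $x\notin H$ then has advantage at least $a-(1-b)-a/6\ge\gamma/6$. Try all possible $N$, repeat, and select on fresh samples. □

# 8 Discussion and Related Work

The model is due to Natarajan (1989), and its problem reduction form and exercise distribution to Tadepalli (2008). They give sufficient conditions, and the positive half of Theorem 1(a) is in their spirit. Learning from solved problems was analyzed by Tadepalli and Natarajan (1996) and Khardon (1999).

Exercises correspond to resets to an expert's states in reinforcement learning. Our algorithm for $K=\infty$ is Policy Search by Dynamic Programming (Bagnell et al., 2003) adapted to trees. The new content of Theorem 1(c) is that its reliance on agnostic learning is unavoidable for every class. We know of no earlier counterpart to either direction of Theorem 1(b).

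Krishnamurthy, Li, and Sekhari (2025) and Li (2026) prove sample complexity lower bounds for reset distributions that merely cover the relevant states. Li's construction also uses combination locks and decoys at geometrically decreasing scales, and our random naming of states is standard in that literature. Our exercises have exactly the target's distribution, and the obstacle is computational.

Golowich, Moitra, and Rohatgi (2024) and Rohatgi and Foster (2025) ask which supervised problem is equivalent to exploration in block MDPs. We ask the analogous question for exercises, where no small latent state space is available. Work on multiple correct answers (Joshi et al., 2025; Hanneke et al., 2026) studies the statistical cost of learning when the demonstrations themselves are not unique.

Our search routine and its counting bound follow policy-guided tree search (Orseau et al., 2018). Weak learning under a promise on the best concept's overall accuracy is discussed by Casacuberta et al. (2025). The promise in Definition 2 treats the two kinds of error separately, and its curve is the one that matches the number of solutions.

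The results have several limits. Theorem 3 concerns learners that call the domain as a black box, and its target need not solve the solvable problems off its own paths. Theorem 4 and the remark after it remove both restrictions for $K=\infty$. Our algorithm needs computable difficulty levels, and its polynomial has a degree that depends on the number of operators. We have not treated macro-operators.

# 9 Conclusions and Future Work

Closely spaced stages do not suffice to make exercises as useful as solutions. The learner must also withstand the misleading examples that it generates itself, and the number of solutions determines how much tolerance this takes. With few solutions, search can make up for limited tolerance. With arbitrarily many, full agnostic learning is required.

Three questions remain open. We do not know whether decision lists are learnable with two solutions, although Theorem 1 reduces this to a question about supervised learning. We do not know whether polynomially many solutions are ever easier than arbitrarily many. Finally, it would be useful to prove Theorem 3 for learners that read the code of the domain.

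## References

Bagnell, J. A., Kakade, S., Ng, A., & Schneider, J. (2003). Policy search by dynamic programming. *NIPS*.

Casacuberta, S., Gopalan, P., Kanade, V., & Reingold, O. (2025). How global calibration strengthens multiaccuracy. arXiv:2504.15206.

Daniely, A., & Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.

Goldreich, O., & Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.

Golowich, N., Moitra, A., & Rohatgi, D. (2024). Exploration is harder than prediction. *FOCS*.

Gopalan, P., Kalai, A., Reingold, O., Sharan, V., & Wieder, U. (2022). Omnipredictors. *ITCS*.

Hanneke, S., Mansouri, F., Pour, A., Shaeiri, A., & Wang, K. (2026). PAC learning with multiple correct answers. arXiv:2611.05133.

Hébert-Johnson, Ú., Kim, M., Reingold, O., & Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

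Joshi, N., Li, G., Bhandari, S., Kasiviswanathan, S., Ma, C., & Srebro, N. (2025). Learning to answer from correct demonstrations. arXiv:2510.15464.

Kalai, A., Kanade, V., & Mansour, Y. (2012). Reliable agnostic learning. *Journal of Computer and System Sciences*, 78.

Kalai, A., Mansour, Y., & Verbin, E. (2008). On agnostic boosting and parity learning. *STOC*.

Kearns, M., Schapire, R., & Sellie, L. (1994). Toward efficient agnostic learning. *Machine Learning*, 17.

Khardon, R. (1999). Learning to take actions. *Machine Learning*, 35.

Kothari, P., & Livni, R. (2018). Improper learning by refuting. *ITCS*.

Krishnamurthy, A., Li, G., & Sekhari, A. (2025). The role of environment access in agnostic reinforcement learning. *COLT*.

Li, G. (2026). The sample complexity of policy learning with μ-resets. arXiv:2608.07772.

Mansour, Y., & McAllester, D. (2002). Boosting using branching programs. *Journal of Computer and System Sciences*, 64.

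Natarajan, B. (1989). On learning from exercises. *COLT*.

Orseau, L., Lelis, L., Lattimore, T., & Weber, T. (2018). Single-agent policy tree search with guarantees. *NeurIPS*.

Rivest, R. (1987). Learning decision lists. *Machine Learning*, 2.

Rohatgi, D., & Foster, D. (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.

Schapire, R. (1990). The strength of weak learnability. *Machine Learning*, 5.

Tadepalli, P. (2008). Learning to solve problems from exercises. *Computational Intelligence*, 24.

Tadepalli, P., & Natarajan, B. (1996). A formal framework for speedup learning from problems and solutions. *Journal of Artificial Intelligence Research*, 4.

Vadhan, S. (2017). On learning vs. refutation. *COLT*.

Valiant, L. (1984). A theory of the learnable. *Communications of the ACM*, 27.
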